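# The effect of truncation on estimates of species richness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koladjo, Ohannessian and Gassiat generalize Chao's estimator of species richness by fitting a parametric model to the abundances not exceeding a threshold $\tau$. We take this model to be a mixture of $J$ Poisson distributions and study the resulting estimator $\hat N_{J,\tau}$ when the model is wrong. Whenever certain Hankel determinants of the counts are positive, all global maximizers of the likelihood satisfy
$$\hat N_{J,\tau+1}<\hat N_{J,\tau}<\hat N_{J+1,\tau+2}.$$
The fitted Poisson means interlace, and the maximized log-likelihood is strictly concave in $J$. The determinant condition holds eventually under any Poisson mixture with more components than are fitted, and the estimators are then asymptotic lower bounds. The displayed inequalities generate all comparisons between these estimators that hold for every such mixture. Without the condition, adding a component can lower the estimate.

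## 1 Introduction

The number $N$ of species in a community has to be estimated from the species that a sample happens to contain. Under unrestricted heterogeneity there is no useful upper confidence limit for $N$ (Mao and Lindsay, 2007), so it matters in which direction an estimator errs. The estimator of Chao (1984) owes much of its popularity to targeting a lower bound under every Poisson mixture.

Koladjo, Ohannessian and Gassiat (2017) place Chao's estimator in a larger class. They fit a parametric family by maximum likelihood to the abundances $1,\dots,\tau$, and recover Chao's formula for one Poisson component and $\tau=2$. They prove consistency and efficiency when the family is correct. They also note that published estimates tend to grow with $\tau$. We ask whether the lower bound property survives their generalization, and which way their estimator moves with the threshold. For finite Poisson mixtures we obtain the following answers.

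- The estimate increases with the number of components $J$ when the residual degrees of freedom $\tau-2J$ are fixed. It decreases with $\tau-2J$ when $J$ is fixed. These are finite-sample statements, under a condition that can be checked on the counts, and they order the entire extrapolated accumulation curves.

- Under the same condition, each additional component improves the log-likelihood by less than the previous one.

- If the rare species follow a Poisson mixture with more than $J$ components, the estimator is asymptotically a strict lower bound at every threshold in the rare range. Its bias worsens as the threshold grows.

- The ordering is exact: two estimators that it does not compare can occur in either order. A counterexample also shows that the condition on the counts cannot be dropped.

## 2 Model and Estimator

### 2.1 Problem Statement

The abundances $X_1,\dots,X_N$ are independent with distribution
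$$f(x)=q\int \frac{e^{-\lambda}\lambda^x}{x!}\,d\nu(\lambda)+(1-q)F(x).\tag{1}$$
Here $0<q\le1$, $\nu$ is a probability measure on $(0,\infty)$, and $F$ is any distribution on $\{\tau_0+1,\tau_0+2,\dots\}$. If $q=1$ we put $\tau_0=\infty$. This is the truncation model of Koladjo et al., with an arbitrary Poisson mixture for the rare species.

Let $n_x$ be the number of species seen $x$ times, and set
$$D=\sum_{x\ge1}n_x,\qquad D_\tau=\sum_{x=1}^\tau n_x,\qquad m_x=x!\,n_x .$$
Throughout, a pair $(J,\tau)$ consists of integers with $J\ge1$ and $\tau\ge 2J$.

### 2.2 Estimator of the Number of Species

Let $\hat R$ maximize $\prod_{x=1}^\tau\{R(x)/\sum_{k=1}^\tau R(k)\}^{n_x}$ over all mixtures $R$ of at most $J$ Poisson distributions. The estimator of Koladjo et al. is
$$\hat N_{J,\tau}=D+\frac{D_\tau\hat R(0)}{\sum_{k=1}^\tau\hat R(k)}.$$
We do not restrict the parameters to a compact set, and we do not cap the implied estimate of $q$ at $1$. Under the assumptions of Theorem 3 the cap is eventually inactive (Section A.5).

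It is convenient to work with unnormalized measures. Let $\mathcal M_J$ be the set of positive measures on $(0,\infty)$ supported on at most $J$ points. For such a measure $\alpha$, write $|\alpha|$ for its mass and $\alpha_x=\int\lambda^x d\alpha$ for $x\geq1$. Put
$$L_\tau(\alpha)=\sum_{x=1}^\tau\ell_x(\alpha_x),\qquad \ell_x(u)=\frac1{x!}\Big(u-m_x+m_x\log\frac{m_x}u\Big),\qquad V_{J,\tau}=\inf_{\mathcal M_J}L_\tau .$$
A global minimizer of $L_\tau$ over $\mathcal M_J$ is called a *$(J,\tau)$-fit*.

Minimizing $L_\tau$ over the multiples of $\alpha$ gives $\sum_{x=1}^\tau\alpha_x/x!=D_\tau$. What remains is, up to a constant, minus the truncated log-likelihood of the mixture with mixing measure proportional to $e^\lambda d\alpha$. Fits therefore correspond to maximizers $\hat R$, and
$$\hat N_{J,\tau}=D+|\alpha|.$$

Koladjo et al. also estimate $\mathbf E^\gamma[D]=N(1-q\int e^{-\gamma\lambda}d\nu)$, the expected number of species in a sample $\gamma>1$ times as large. In our notation their estimator is
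$$\hat D^{\gamma}_{J,\tau}=D+\int\big(1-e^{-(\gamma-1)\lambda}\big)d\alpha=D+\int_0^{\gamma-1}\!\!\int\lambda e^{-t\lambda}\,d\alpha(\lambda)\,dt .\tag{2}$$
The choice $\gamma=\infty$ gives $N$ and $\hat N_{J,\tau}$. We write
$$\alpha\prec\beta\quad\text{if}\quad\int\lambda e^{-t\lambda}d\alpha<\int\lambda e^{-t\lambda}d\beta\ \text{ for every } t>0 .$$
Thus $\alpha\prec\beta$ means that $\alpha$ predicts a lower rate of discovery at every future time.

### 2.3 Relationship to Other Estimators

At $\tau=2J$ the fit matches the moments $m_1,\dots,m_{2J}$ (Proposition 1 below). It is then a Gaussian quadrature rule, and $\hat N_{J,2J}$ is the moment bound that goes back to Harris (1959). Chao's estimator is $\hat N_{1,2}$. Mao and Lindsay (2007, Theorems 4.2–4.4) prove that these bounds increase with $J$ and that their population values do not exceed the truth. Daley and Smith (2016) develop the connection with quadrature. These are the results closest to ours, and they form the boundary case $\tau=2J$ of our ordering.

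With no upper truncation, a single Poisson component is known to underestimate under heterogeneity (van der Heijden et al., 2003). A fitted mixture also gives an estimate at least as large as a single component does (Böhning and Schön, 2005).

For $J\ge2$ and $\tau>2J$ the fit no longer matches moments and the likelihood is not concave. We know of no earlier comparison of the estimators in this range. Our proof does not require the maximizer to be unique, and instead compares any two global maximizers by an exchange argument.

Some of the tools are borrowed. The sign counting belongs to total positivity (Karlin, 1968), as applied to mixtures by Shaked (1980) and Lindsay and Roeder (1993). Lemma 2(b) has a Gaussian counterpart in Balanov and Bendory (2026, Proposition 3.1). The exchange uses the decomposition into elementary vectors of Rockafellar (1969), which Granot and Veinott (1985) combined with separable convex costs for network flows. Theorem 2 is a likelihood analogue of the convexity of the optimal one-dimensional clustering cost in the number of clusters (see Aggarwal et al., 1994).

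## 3 Analysis of the Estimator

### 3.1 Ordering in Finite Samples

**Assumption $H(J,\tau)$.** For all $0\le k\le J$ and $1\le x\le\tau-2k$,
$$\det\,(m_{x+i+j})_{i,j=0}^k>0 .$$

We allow $J=0$ here, in which case the assumption says that $n_1,\dots,n_\tau>0$. For $J=1$ it adds that the ratios $(x+1)n_{x+1}/n_x$ increase strictly, which is the usual sign of heterogeneity. The assumption weakens as $J$ or $\tau$ decreases.

**Proposition 1.** *Under $H(J-1,\tau)$, $(J,\tau)$-fits exist and have exactly $J$ atoms. If $\tau=2J$, the fit is unique and satisfies $\alpha_x=m_x$ for $1\le x\le2J$.*

For distinct pairs, define
$$(J,\tau)\lhd(J',\tau')\quad\Longleftrightarrow\quad J\le J'\ \text{ and }\ \tau-2J\ge\tau'-2J'.$$

**Theorem 1.** *Let $(J,\tau)\lhd(J',\tau')$ and assume $H(J',\max(\tau,\tau'))$. Then $\alpha\prec\beta$ for every $(J,\tau)$-fit $\alpha$ and every $(J',\tau')$-fit $\beta$. In particular,*
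$$\hat N_{J,\tau}<\hat N_{J',\tau'}\qquad\text{and}\qquad\hat D^\gamma_{J,\tau}<\hat D^\gamma_{J',\tau'}\quad\text{for all }\gamma>1 .$$
*If $(J',\tau')$ is $(J,\tau-1)$ or $(J+1,\tau+2)$, the atoms of $\alpha$ and $\beta$ strictly alternate, and the smallest belongs to $\beta$.*

So admitting one more abundance value lowers the estimate, and one more component more than makes up for two more abundance values. In particular, adding a component at a fixed threshold raises the estimate.

**Theorem 2.** *Let $J\ge2$ and $\tau\ge2J+2$, and assume $H(J,\tau)$. Then*
$$V_{J-1,\tau}-V_{J,\tau}>V_{J,\tau}-V_{J+1,\tau}.$$

Hence AIC and BIC are strictly convex in $J$ over the range where the assumption holds. Adding components until the criterion stops improving finds its minimum over that range.

**Remark 1.** The proofs of Theorems 1 and 2 do not use the values of the weights $1/x!$ in $\ell_x$. They therefore cover binomial mixtures in capture–recapture experiments with $K$ occasions. There one takes $\tau\le K$, weights $\binom Kx$, $m_x=n_x/\binom Kx$, and $\lambda$ the odds of capture. The case $\tau=K$ uses all the data.

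### 3.2 Asymptotic Bias and Exactness of the Ordering

**Theorem 3.** *In model (1), let $\tau,\tau'\le\tau_0$ and $1<\gamma\le\infty$. The limits below hold almost surely as $N\to\infty$, for any choice of fits.*

*(i) If $\nu$ has more than $J$ support points, then $H(J,\tau)$ holds eventually and*
$$\limsup\,\big(\hat D^\gamma_{J,\tau}-\mathbf E^\gamma[D]\big)/N<0 .$$
*In particular, $\limsup\hat N_{J,\tau}/N<1$.*

*(ii) If $(J,\tau)\lhd(J',\tau')$ and $\nu$ has more than $J'$ support points, then*
$$\liminf\,\big(\hat D^\gamma_{J',\tau'}-\hat D^\gamma_{J,\tau}\big)/N>0 .$$

*(iii) If the pairs are distinct and $(J,\tau)\lhd(J',\tau')$ fails, there is a $\nu$ with infinite support for which, with $q=1$,*
$$\liminf\,\big(\hat N_{J,\tau}-\hat N_{J',\tau'}\big)/N>0 .$$

Chao's lower bound property thus extends to the whole family, and $\lhd$ is exactly the set of comparisons that do not depend on $\nu$.

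**Remark 2.** When the $J$-component model is correct, Koladjo et al. show that the largest valid threshold $\tau_0$ is efficient. As soon as $\nu$ has one more support point, the smallest threshold $2J$ is eventually the most accurate. Moreover, if an estimate with fixed $J$ rises between $\tau$ and $\tau+1$, then either $H(J,\tau+1)$ fails or one of the likelihoods was not globally maximized.

## 4 Examples

### 4.1 Gene Expression Data

Mao and Lindsay (2007) analyze a sample with $D=1825$ genes and $(n_1,\dots,n_5)=(1434,253,71,33,11)$. The ratios $m_{x+1}/m_x$ are $0.35$, $0.84$, $1.86$ and $1.67$. So $H(2,4)$ holds and $H(1,5)$ fails. The four fits covered by Theorem 1 are as follows.

| $(J,\tau)$ | $(1,4)$ | $(1,3)$ | $(1,2)$ | $(2,4)$ |
|---|---|---|---|---|
| atoms | 0.51 | 0.44 | 0.35 | 0.27, 2.33 |
| $\hat N_{J,\tau}$ | 4506 | 5060 | 5889 | 7024 |

### 4.2 Failure for Arbitrary Counts

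Böhning and Schön's comparison of one component with several needs no Hankel condition. The next step, from two components to three, is false for arbitrary data. In this statement we also allow $\tau=\infty$.

**Proposition 2.** *Suppose three species are observed, with abundances $2$, $M$ and $2M$. For all large $M$ and all $3M\le\tau\le\infty$, we have $\hat N_{3,\tau}<\hat N_{2,\tau}$.*

Multiplying all counts by an integer multiplies both estimates by that integer, so the failure persists if estimates are rounded.

## 5 Conclusion

Truncated Poisson mixture estimators form a partially ordered family of lower bounds. For each number of components, the classical moment bound is the largest member. Under misspecification, any variance saved by a larger threshold is paid for with a strictly larger downward bias.

Our ordering concerns finite thresholds, and the Hankel condition can fail in a given sample once the counts become small. We have not treated the gamma–Poisson family, which Koladjo et al. also use. The direction in which that estimator moves with $\tau$ remains to be determined.

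## A Proofs

### A.1 Notation and Sign Patterns

A *generalized measure* is a functional $\langle\kappa,\phi\rangle=\sum_s\{a_s\phi(s)+b_s\phi'(s)\}$, summed over finitely many $s>0$. Multiplication by a function $w$ is defined by $\langle w\kappa,\phi\rangle=\langle\kappa,w\phi\rangle$. A point $s$ is *active* if $a_s>0$ or $b_s\ne0$. Let $\mathcal K_J\supset\mathcal M_J$ be the set of generalized measures with at most $J$ active points. Its members may have any number of negative atoms.

Fix an arbitrary $t>0$. Put $\phi_0(\lambda)=\lambda e^{-t\lambda}$ and $\phi_x(\lambda)=\lambda^x$ for $x\ge1$, and write $\kappa_x=\langle\kappa,\phi_x\rangle$. Note that $\kappa_0$ is a discovery rate, not the mass of $\kappa$.

We also use $\kappa$ for the vector $(\kappa_1,\dots,\kappa_\tau)$, and $e_x$ denotes a unit vector. Setting $\ell_x(u)=\infty$ for $u\le0$ makes $L_\tau:\mathbb R^\tau\to[0,\infty]$ continuous when all $m_x>0$. At a vector $y$ of finite loss, the *gradient polynomial* is
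$$P(\lambda)=\sum_{x=1}^\tau d_x\lambda^x,\qquad d_x=-\ell_x'(y_x).$$
The coefficient $d_x$ has the sign of $m_x-y_x$. The derivative of $L_\tau$ at $y$ in the direction $\kappa$ is $-\langle\kappa,P\rangle$.

Let $S(p)$ count the sign changes in the coefficients of a polynomial $p\neq0$. We use Descartes' rule in the form $S((s-\lambda)p)\ge S(p)+1$ for $s>0$. Zeros are counted with multiplicity.

**Lemma 1.** *Let $0\le x_0<\dots<x_r$ be integers, and let $w(\lambda)=\prod_{i=1}^r(s_i-\lambda)$ with all $s_i>0$. There are $c_i>0$ such that $\sum_{i=0}^r(-1)^ic_i\phi_{x_i}=wQ$, where $Q$ is smooth and positive on $(0,\infty)$. If $x_0\ge1$, then $Q$ is a polynomial with nonnegative coefficients and $Q(0)=0$.*

**Proof.** The case $r=0$ is trivial. Otherwise choose a nontrivial combination $\Phi=\sum b_i\phi_{x_i}$ vanishing at $s_1,\dots,s_r$, with multiplicities. We show that the $b_i$ strictly alternate and that $\Phi$ has no further positive zero. After normalizing $b_0>0$, the quotient $Q=\Phi/w$ is then positive near infinity, and hence everywhere.

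If $x_0\ge1$, then $r\ge S(\Phi)\ge S(Q)+r$, which gives all the claims.

If $x_0=0$, write $\Phi=\lambda e^{-t\lambda}G$, where $G=b_0+e^{t\lambda}p$ and $p=\sum_{i\ge1}b_i\lambda^{x_i-1}\ne0$. Then $G'=e^{t\lambda}(p'+tp)$. The coefficients of $p'+tp$ are positive combinations of neighbouring coefficients of $p$. Inserting such combinations between the neighbours creates no sign change, so $S(p'+tp)\le S(p)\le r-1$.

By Rolle's theorem, $G'$ has at least $r-1$ zeros in $[\min s_i,\max s_i]$. Both inequalities are therefore equalities. It follows that $b_1,\dots,b_r$ alternate and that neither $G'$ nor $G$ has further positive zeros.

The polynomials $p'+tp$ and $p$ have the same leading sign and the same number of sign changes. So $G'$ has the sign of $b_1$ on $(0,\min s_i)$, and $G(0)=b_0+p(0)$ has the opposite sign. Since $p(0)\in\{0,b_1\}$, so does $b_0$. $\square$

Call a sequence $(\sigma_x)$ *$r$-oriented* if there are no indices $x_0<\dots<x_r$ with $(-1)^i\sigma_{x_i}\le0$ for all $i$. We need three facts.

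**(O1)** *If $w\sigma$ is a nonzero positive measure with finite moments, then $(\sigma_x)_{x\ge0}$ is $r$-oriented.* Indeed, $\sum(-1)^ic_i\sigma_{x_i}=\langle w\sigma,Q\rangle>0$.

**(O2)** *Under $H(k,\tau)$, if $\kappa\in\mathcal K_k$ and $c\ge0$, then $m-\kappa+ce_\tau$ is $2k$-oriented on $\{1,\dots,\tau\}$.* Apply Lemma 1 with $w=p^2$, where $p$ has degree $k$ and positive roots that include the active points of $\kappa$. The functional $\lambda^x\mapsto m_x$ is positive on $\lambda^xp^2$ for $1\le x\le\tau-2k$, by Sylvester's criterion. It is therefore positive on $p^2Q$. Also $\langle\kappa,p^2Q\rangle\le0$, and the coefficient of $\lambda^\tau$ in $p^2Q$ is nonnegative.

**(O3)** *An $r$-oriented sequence has at most $r$ sign changes. If it vanishes at $x_1<\dots<x_r$, then $\sigma_x>0$ for $x<x_1$ and $(-1)^r\sigma_x>0$ for $x>x_r$. If it strictly alternates along $x_0<\dots<x_r$, then $\sigma_x>0$ for $x\le x_0$ and $(-1)^r\sigma_x>0$ for $x\ge x_r$.* In each case a violation supplies $r+1$ indices forbidden by the definition.

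**Lemma 2.** *Assume $H(k,\tau)$. Let $\Lambda$ be a set of $k\ge0$ positive points containing the active points of $\kappa$, and let $\sigma=m-\kappa+ce_\tau$ with $c\ge0$. Let $I\subset\{1,\dots,\tau\}$ have at least $2k+1$ elements. Suppose that $P=\sum_{x\in I}d_x\lambda^x$, with $\operatorname{sgn}d_x=\operatorname{sgn}\sigma_x$ on $I$, satisfies $P=P'=0$ on $\Lambda$. Then:*

*(a) $\sigma_x>0$ for $1\le x\le\min I$ and for $\max I\le x\le\tau$;*

*(b) $P>0$ on $(0,\infty)\setminus\Lambda$, and $P''>0$ on $\Lambda$;*

*(c) every point of $\Lambda$ is active.*

**Proof.** By (O2), $\sigma$ cannot vanish on all of $I$, so $P\ne0$. Descartes' rule gives $S(P)\ge2k$. Then (O3) gives $S(P)=2k$ and (a). So the positive zeros of $P$ are exactly the points of $\Lambda$, each of multiplicity two. The leading coefficient of $P$ is positive, which proves (b). If fewer than $k$ points were active, (O2) and (O3) would give $S(P)\le2k-2$. $\square$

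### A.2 Proof of Proposition 1

We prove a more general statement, which is needed below. Let $u(\lambda)=(\lambda,\dots,\lambda^\tau)/\sum_{x=1}^\tau\lambda^x$, extended continuously by $u(0)=e_1$ and $u(\infty)=e_\tau$.

**Lemma 3.** *Assume $H(J-1,\tau)$. Let $\eta$ be a finitely supported positive measure on $(0,\infty)$, possibly zero, and let $c\ge0$. The function*
$$L_\tau\Big(\sum_{j=1}^Jb_ju(\lambda_j)-\eta-ce_\tau\Big),\qquad b_j\ge0,\quad\lambda_j\in[0,\infty],$$
*attains its minimum. At every minimizer the $b_j$ are positive and the $\lambda_j$ are distinct points of $(0,\infty)$.*

**Proof.** The function is continuous, is finite somewhere, and tends to infinity with $\sum b_j$. So a minimizer exists. Write $\sum b_ju(\lambda_j)=\alpha+B_0e_1+B_\infty e_\tau$, where $\alpha$ has $k$ atoms in $(0,\infty)$ and $B_0,B_\infty$ are the weights at the endpoints. Suppose that $k<J$.

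Form $I$ from $\{1,\dots,\tau\}$ by deleting $1$ if $B_0>0$ and deleting $\tau$ if $B_\infty>0$. At most $J-k$ indices are deleted, so $|I|\ge J+k\ge2k+1$. By stationarity, the gradient polynomial $P$ has no terms outside $I$, and $P=P'=0$ at the atoms of $\alpha$. Lemma 2 therefore applies with $\kappa=\alpha-\eta$.

- If $B_0>0$, then $d_2>0$. Replacing $B_0e_1$ by the moments of $B_0\varepsilon^{-1}\delta_\varepsilon$ changes the loss by $-B_0d_2\varepsilon+O(\varepsilon^2)$.
- If $B_\infty>0$, then $d_{\tau-1}>0$. Replacing $B_\infty e_\tau$ by the moments of $B_\infty\varepsilon^\tau\delta_{1/\varepsilon}$ changes the loss by $-B_\infty d_{\tau-1}\varepsilon+O(\varepsilon^2)$.
- If both vanish, we may add a small atom at a point where $P>0$.

In each case the loss decreases, which is a contradiction. Hence $k=J$. $\square$

Taking $\eta=0$ and $c=0$ proves the first part of Proposition 1. If $\tau=2J$, the gradient polynomial of a fit has $2J$ positive zeros and at most $2J$ terms. It is therefore zero, and $\alpha_x=m_x$ for $1\le x\le2J$. These moments determine an element of $\mathcal M_J$, by the Vandermonde determinant. $\square$

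We record two consequences. First, under $H(J,T)$, every $(J,\tau)$-fit satisfies
$$\alpha_x<m_x\qquad(\tau<x\le T).\tag{3}$$
For $\tau>2J$ this is Lemma 2(a), applied on $\{1,\dots,T\}$ with $I=\{1,\dots,\tau\}$. For $\tau=2J$ it follows from (O2) and (O3).

The second is *stability*. Suppose $m^{(l)}\to m$, where $m$ satisfies $H(J-1,\tau)$, and let $L^{(l)}_\tau$ be the loss for $m^{(l)}$. If $\alpha^{(l)}\in\mathcal M_J$ and $\limsup L^{(l)}_\tau(\alpha^{(l)})\le V_{J,\tau}$, then the atoms and weights of a subsequence converge to those of a fit for $m$. Indeed, the parameters $(b_j,\lambda_j)$ stay in a compact set, every limit point is a minimizer, and Lemma 3 applies to it. This holds in particular when each $\alpha^{(l)}$ is a fit for $m^{(l)}$. It also shows that the set of fits for $m$ is compact.

### A.3 The Exchange Argument

The first lemma says that negative weights do not improve the fit. The second turns two fits into two generalized measures whose total loss is no larger.

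**Lemma 4.** *Assume $H(J,\tau)$. Then $L_\tau(\kappa-ce_\tau)\ge V_{J,\tau}$ for all $\kappa\in\mathcal K_J$ and $c\ge0$. If moreover $\tau>2J$ and $L_\tau(\kappa)=V_{J,\tau}$, then $\kappa\in\mathcal M_J$.*

**Proof.** Since $V_{J,2J}=0$, we may assume $\tau>2J$.

First let $\kappa=\kappa^+-\eta$ be a signed measure, with $\kappa^+\in\mathcal M_J$ and $\eta\ge0$. Minimize
$$L_\tau\big(\alpha-h(\eta+ce_\tau)\big)\quad\text{over }\alpha\in\mathcal M_J,\ h\in[0,1].$$
The minimum is attained in the parametrization of Lemma 3. By that lemma, the minimizing $\alpha$ has a set $\Lambda$ of exactly $J$ atoms in $(0,\infty)$. It suffices to show that the minimum is at least $V_{J,\tau}$, which is clear if $h=0$.

If $h>0$, the derivative in $h$ is nonpositive, that is, $\int P\,d\eta+cd_\tau\le0$. Stationarity in $\alpha$ lets us apply Lemma 2 to $\alpha-h\eta$, with $I=\{1,\dots,\tau\}$. By parts (a) and (b), $c=0$ and $\eta$ is supported on $\Lambda$. By part (c), $\alpha-h\eta\in\mathcal M_J$, so its loss is at least $V_{J,\tau}$.

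For general $\kappa\in\mathcal K_J$, replace each nonzero term $b_s\phi'(s)$ by $b_s\{\phi(s+\varepsilon)-\phi(s)\}/\varepsilon$. For small $\varepsilon$, exactly one of $s$ and $s+\varepsilon$ then has positive mass. The inequality follows by continuity.

Finally, suppose $L_\tau(\kappa)=V_{J,\tau}$, so that $\kappa$ minimizes $L_\tau$ over $\mathcal K_J$. Varying $a_s$ and $b_s$ at the active points gives $P=P'=0$ there, so Lemma 2(b) applies. A negative atom at an inactive point could then be shrunk to lower the loss, so there is none. Moving an active point $s$ gives $a_sP'(s)+b_sP''(s)=0$, and hence $b_s=0$. Thus $\kappa\in\mathcal M_J$. $\square$

**Lemma 5.** *Let $\alpha,\beta$ be positive measures on $(0,\infty)$ with exactly $J\ge1$ and $K\ge1$ support points, and let $r=J+K\le T$. There are $\underline\kappa\in\mathcal K_{\lfloor r/2\rfloor}$ and $\overline\kappa\in\mathcal K_{\lceil r/2\rceil}$ with $\underline\kappa+\overline\kappa=\alpha+\beta$ and the following properties.*

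*(a) For $1\le x\le T$, both $\underline\kappa_x$ and $\overline\kappa_x$ lie between $\alpha_x$ and $\beta_x$. Hence, by convexity,*
$$\ell_x(\underline\kappa_x)+\ell_x(\overline\kappa_x)\le\ell_x(\alpha_x)+\ell_x(\beta_x).$$

*(b) For $x\ge T$, the number $\max(\alpha_x,\beta_x)$ is at most $\underline\kappa_x$ if $r$ is even, and at most $\overline\kappa_x$ if $r$ is odd.*

*(c) If $\underline\kappa$ is a positive measure, it equals $\alpha$ or $\beta$.*

*(d) If $\alpha\ne\beta$ and $\underline\kappa_x=\alpha_x$ for $1\le x\le T$, then $\alpha\prec\beta$. Moreover the atoms strictly alternate, starting with one of $\beta$.*

**Proof.** List the atoms of both measures as $s_1\le\dots\le s_r$, so that common atoms appear twice. Let $W$ be the $r$-dimensional space spanned by evaluation at the $s_i$ and evaluation of the derivative at the common atoms. Define $W_i$ in the same way from the list with its $i$th entry deleted.

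By Descartes' rule, any $r$ monomials interpolate arbitrary Hermite data on this list. So an element of $W$ with $r$ vanishing moments of positive index is zero. The same holds for $W_i$ with $r-1$ moments.

Put $w_i(\lambda)=\prod_{l\ne i}(s_l-\lambda)$ and $\omega_i(\rho)=\langle\rho,w_i\rangle$. On $W$ we have
$$w_i\rho=\omega_i(\rho)\,\delta_{s_i},\qquad\ker\omega_i=W_i .$$
If $s_i$ is not a common atom, the mass of $\rho$ at $s_i$ has the sign of $(-1)^{i-1}\omega_i(\rho)$. If $s_i$ is a common atom, $\omega_i$ vanishes on all ordinary measures in $W$.

*Elementary elements.* Call a nonzero $\rho\in W$ *elementary* if $r-1$ of $\rho_1,\dots,\rho_T$ vanish. Such a $\rho$ lies in no $W_i$, so every $\omega_i(\rho)\ne0$. By (O1), $\rho/\omega_i(\rho)$ is $(r-1)$-oriented. By (O3), $\rho_0$ then has the sign of $\omega_i(\rho)$, for every $i$ and every $t>0$. In particular the $\omega_i(\rho)$ share one sign.

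Let $C$ consist of zero and the finite sums of elementary elements for which this sign is positive. Using (O3) again, every nonzero $\rho\in C$ satisfies
$$\omega_i(\rho)>0\ \ (1\le i\le r),\qquad\rho_0>0\ \ (t>0),\qquad(-1)^{r-1}\rho_x\ge0\ \ (x\ge T).\tag{4}$$

*Decomposition.* Consider the $\rho\in W$ such that, for each $1\le x\le T$, $\rho_x$ is zero or has the sign of $\beta_x-\alpha_x$. They form a pointed polyhedral cone containing $\beta-\alpha$. On an extreme ray at least $r-1$ of the constraints hold with equality, so the ray is spanned by an elementary element.

Write $\beta-\alpha$ as a sum of elements of extreme rays and group the terms by their sign. This gives $\beta-\alpha=\rho-\rho'$ with $\rho,\rho'\in C$, where both $\rho$ and $-\rho'$ lie in the cone. Define
$$\underline\kappa=\alpha-\rho'=\beta-\rho,\qquad\overline\kappa=\alpha+\rho=\beta+\rho' .$$
Membership in the cone gives (a), and (4) gives (b).

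*Active points.* Suppose $s_i$ is not a common atom. Then one of $\alpha,\beta$ has no mass there. So the mass of $\underline\kappa$ at $s_i$ equals that of $-\rho'$ or of $-\rho$, and it is nonpositive when $i$ is odd. Likewise the mass of $\overline\kappa$ at $s_i$ is nonpositive when $i$ is even. A common atom occupies one odd and one even index. The active points of $\underline\kappa$ therefore lie among $s_2,s_4,\dots$, and those of $\overline\kappa$ among $s_1,s_3,\dots$, as required.

*Proof of (c).* At least one of $\omega_1(\alpha)$ and $\omega_1(\beta)$ is zero. If $\rho$ and $\rho'$ are both nonzero, (4) then gives $\omega_1(\underline\kappa)<0$. But $\omega_1\ge0$ on the positive measures in $W$.

*Proof of (d).* Here $\rho'$ has $T\ge r$ vanishing moments. So $\rho'=0$ and $\beta-\alpha=\rho\ne0$. By (4), $\alpha\prec\beta$, there is no common atom, and the masses of $\beta-\alpha$ alternate in sign starting with a positive one. $\square$

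### A.4 Proofs of Theorems 1 and 2

For Theorem 1, we pass from $(J,\tau)$ to $(J',\tau')$ in two stages. We first lower the threshold, one unit at a time, to $\tau'-2(J'-J)$. We then make $J'-J$ steps of the form $(K,T)\to(K+1,T+2)$. Fits exist at every step by Proposition 1, and $\prec$ is transitive. So it suffices to treat these two kinds of step.

**Lowering the threshold.** Assume $H(J,\tau+1)$. Let $\alpha$ be a $(J,\tau+1)$-fit and $\beta$ a $(J,\tau)$-fit.

By (3), $\beta_{\tau+1}<m_{\tau+1}$. The derivative of $L_{\tau+1}((1+\varepsilon)\beta)$ at $\varepsilon=0$ is therefore $\beta_{\tau+1}\ell'_{\tau+1}(\beta_{\tau+1})<0$, so $L_{\tau+1}(\alpha)<L_{\tau+1}(\beta)$. As $L_\tau(\alpha)\ge L_\tau(\beta)$, we get $\ell_{\tau+1}(\alpha_{\tau+1})<\ell_{\tau+1}(\beta_{\tau+1})$. Hence $\alpha_{\tau+1}>\beta_{\tau+1}$.

Apply Lemma 5 with $r=2J$ and $T=\tau+1$. Parts (a) and (b) give $\underline\kappa_{\tau+1}=\alpha_{\tau+1}$, and so
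$$L_{\tau+1}(\underline\kappa)+L_\tau(\overline\kappa)\le L_{\tau+1}(\alpha)+L_\tau(\beta)=V_{J,\tau+1}+V_{J,\tau}.$$
By Lemma 4, $L_{\tau+1}(\underline\kappa)=V_{J,\tau+1}$ and $\underline\kappa\in\mathcal M_J$. By (c), $\underline\kappa$ is $\alpha$ or $\beta$, and its moment of index $\tau+1$ excludes $\beta$. Part (d) gives the conclusion.

**Adding a component.** Assume $H(J+1,\tau+2)$. Let $\alpha$ be a $(J,\tau)$-fit and $\beta$ a $(J+1,\tau+2)$-fit. Apply Lemma 5 with $r=2J+1$ and $T=\tau+1$. Then $\underline\kappa\in\mathcal K_J$, $\overline\kappa\in\mathcal K_{J+1}$, and
$$\overline\kappa_{\tau+1}=\max(\alpha_{\tau+1},\beta_{\tau+1}),\qquad c:=\overline\kappa_{\tau+2}-\beta_{\tau+2}\ge0 .$$
Also $\alpha_{\tau+1}<m_{\tau+1}$, by (3).

If $\tau=2J$, then $\alpha_x=\beta_x$ for $1\le x\le\tau$, and $\beta_{\tau+1}=m_{\tau+1}>\alpha_{\tau+1}$. So $\underline\kappa_x=\alpha_x$ for $1\le x\le T$, and (d) applies.

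Let $\tau>2J$. Since $\ell_{\tau+1}$ decreases on $(0,m_{\tau+1})$, we have $\ell_{\tau+1}(\overline\kappa_{\tau+1})\le\ell_{\tau+1}(\beta_{\tau+1})$. Together with (a), this gives
$$L_\tau(\underline\kappa)+L_{\tau+2}(\overline\kappa-ce_{\tau+2})\le L_\tau(\alpha)+L_{\tau+2}(\beta)=V_{J,\tau}+V_{J+1,\tau+2}.$$
By Lemma 4, $L_\tau(\underline\kappa)=V_{J,\tau}$ and $\underline\kappa\in\mathcal M_J$. As $\beta$ has $J+1$ atoms, (c) forces $\underline\kappa=\alpha$, and (d) applies. This proves Theorem 1. $\square$

For Theorem 2, apply Lemma 5 with $T=\tau$ to a $(J-1,\tau)$-fit $\alpha$ and a $(J+1,\tau)$-fit $\beta$. Both $\underline\kappa$ and $\overline\kappa$ lie in $\mathcal K_J$, so
$$2V_{J,\tau}\le L_\tau(\underline\kappa)+L_\tau(\overline\kappa)\le V_{J-1,\tau}+V_{J+1,\tau}.$$
If the outer terms were equal, Lemma 4 would make $\underline\kappa$ a $(J,\tau)$-fit, which has exactly $J$ atoms. This contradicts Lemma 5(c). $\square$

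### A.5 Proof of Theorem 3

Let $d\mu=qe^{-\lambda}d\nu$. Almost surely $D/N\to1-|\mu|$, and $m_x/N\to\mu_x$ for $1\le x\le\tau_0$. Also
$$\mathbf E^\gamma[D]/N=1-|\mu|+\int\big(1-e^{-(\gamma-1)\lambda}\big)d\mu .$$
Call the fits computed from $m=(\mu_x)$ *population fits*. Fits scale linearly with $m$. So whenever $(\mu_x)$ satisfies $H(J-1,\tau)$, stability shows that the empirical $(J,\tau)$-fits divided by $N$ approach the compact set of population fits. By (2), it suffices to prove strict inequalities for population fits.

**Parts (i) and (ii).** If $\mu$ has more than $J$ support points, its Hankel matrices of size at most $J+1$ are positive definite. Thus $(\mu_x)$ satisfies $H(J,T)$ for every $T$, and the counts eventually satisfy $H(J,\tau)$. Using this with $J'$ in place of $J$, we obtain (ii) from Theorem 1.

Let $\alpha$ be the population $(J,2J)$-fit, and let $p$ be the monic polynomial whose roots are its atoms. Then $p^2(\mu-\alpha)=p^2\mu$ is a nonzero positive measure, and the moments $1,\dots,2J$ of $\mu-\alpha$ vanish. By (O1) and (O3), $\alpha\prec\mu$; this is the classical quadrature bound. Theorem 1 extends $\alpha\prec\mu$ to every population $(J,\tau)$-fit, which proves (i).

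The implied estimate of $q$ is
$$\hat q=\frac{|\alpha|+D_\tau+\sum_{x>\tau}\alpha_x/x!}{|\alpha|+D},$$
where $\alpha$ is the empirical fit. For population fits, (3) gives $\alpha_x/x!<\mu_x/x!\le f(x)$ for all $x>\tau$. Hence $\hat q<1$ eventually, as claimed in Section 2.2.

**Part (iii).** We construct a measure $\mu$ whose support is an infinite compact subset of $(0,\infty)$, and for which every $(J,\tau)$-fit has larger mass than every $(J',\tau')$-fit. Normalizing $e^\lambda d\mu$ then gives $\nu$.

If $J>J'$, start from a measure with exactly $J$ atoms. It is its own unique $(J,\tau)$-fit, and its $(J',\tau')$-fits have smaller mass by the proof of (i). By stability, this persists after adding a small multiple of Lebesgue measure on $[1,2]$.

Otherwise $J\le J'$ and $\tau'':=\tau'-2(J'-J)>\tau$. By Theorem 1, Lebesgue measure on $[1,2]$ has the required property with $(J,\tau'')$ in place of $(J',\tau')$. It therefore suffices to pass from a measure $\mu$ that works for $(K,T)$, with $T\ge\tau$, to one that works for $(K+1,T+2)$. Set
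$$\mu^s=\mu+s^{-T-1/2}\delta_s,\qquad s\to\infty,$$
and let $L^s$ denote the corresponding losses. The moments $1,\dots,T$ of $\mu^s$ converge to those of $\mu$, while $\mu^s_{T+1}\sim s^{1/2}$ and $\mu^s_{T+2}\sim s^{3/2}$.

If $\alpha$ is a $(K,T)$-fit for $\mu$, then $L^s_{T+2}(\alpha+s^{-T-1/2}\delta_s)\to V_{K,T}$. The last two terms tend to zero because $\ell_x(u)\le(u-m_x)^2/u$, and their residuals do not depend on $s$. So any $(K+1,T+2)$-fits $\beta^s$ for $\mu^s$ satisfy $\limsup L^s_{T+2}(\beta^s)\le V_{K,T}$. This bound forces $\beta^s_x/\mu^s_x\to1$ for $x=T+1$ and $x=T+2$.

Some atom $a\delta_\lambda$ of $\beta^s$ has $a\lambda^{T+2}\ge\beta^s_{T+2}/(K+1)$, while $a\lambda^{T+1}\le\beta^s_{T+1}$. Thus $\lambda\ge(1+o(1))s/(K+1)$, and $a\lambda^x\to0$ for $0\le x\le T$. Deleting this atom leaves an element of $\mathcal M_K$ with $L_T^s\le V_{K,T}+o(1)$.

By stability, every limit point of $|\beta^s|$ is the mass of a $(K,T)$-fit for $\mu$. The $(J,\tau)$-fits for $\mu^s$ likewise approach those for $\mu$. Both sets of fits for $\mu$ are compact, so the strict inequality holds for $\mu^s$ when $s$ is large. $\square$

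### A.6 Proof of Proposition 2

All estimates below are uniform in $\tau\in[3M,\infty]$. Put $Z(\lambda)=\sum_{x=1}^\tau\lambda^x/x!$ and $p_\lambda(x)=\lambda^x/(x!Z(\lambda))$. Let $\bar x(\lambda)$ be the mean of $p_\lambda$, which increases with $\lambda$. A fit corresponds to a mixture $g=\sum_{j=1}^J\pi_jp_{\lambda_j}$ maximizing $g(2)g(M)g(2M)$, and
$$\hat N_{J,\tau}=3+\sum_j3\pi_j/Z(\lambda_j).$$

Since $\partial_\lambda\log p_\lambda(x)=(x-\bar x(\lambda))/\lambda$, only values of $\lambda$ with $2\le\bar x(\lambda)\le2M$ need be considered. So maximizers exist. For large $M$ these values lie in $[3/2,5M/2]$, where $1/2\le e^{-\lambda}Z(\lambda)\le1$.

Put $l_j=\lambda_j/M$, $v_j=-M^{-1}\log\pi_j$ and $\psi(y,l)=l-y+y\log(y/l)$. Stirling's formula gives, uniformly on this range,
$$-M^{-1}\log\{g(2)g(M)g(2M)\}=\sum_{y=0}^2\min_j\{\psi(y,l_j)+v_j\}+o(1).$$
The least cost of serving $\{1,2\}$, $\{0,1\}$ or $\{0,2\}$ with one component is $\log(32/27)$, $\log2$ or $2\log2$ respectively. So, after relabelling, maximizers satisfy $v_j\to0$ and
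$$(l_1,l_2)\to(0,3/2)\ \text{ if }J=2,\qquad(l_1,l_2,l_3)\to(0,1,2)\ \text{ if }J=3 .$$

Let $z_j(x)=\pi_jp_{\lambda_j}(x)/g(x)$ and $\varepsilon_J=1-z_1(2)$. It follows that
$$\varepsilon_2=e^{-(3/2+o(1))M},\qquad\varepsilon_3=e^{-(1+o(1))M}.$$
Also $z_1(M)+z_1(2M)=O(e^{-3M})$, because $\psi(1,l_1)$ and $\psi(2,l_1)$ tend to infinity.

The likelihood equations include $3\pi_1=\sum_xz_1(x)$ and $3\pi_1\bar x(\lambda_1)=\sum_xxz_1(x)$, with sums over $\{2,M,2M\}$. They give
$$3\pi_1=1-\varepsilon_J+O(e^{-3M}),\qquad\lambda_1=\lambda_*+O(Me^{-3M}),$$
where $\bar x(\lambda_*)=2$. Here $\lambda_*$ does not depend on $J$. It converges to a positive finite limit, near which $\bar x'$ is bounded away from zero.

For $j\ge2$ we have $\pi_j/Z(\lambda_j)=2g(2)z_j(2)/\lambda_j^2=o(\varepsilon_J)$. Therefore
$$\hat N_{J,\tau}=3+\frac{1-(1+o(1))\,\varepsilon_J}{Z(\lambda_*)}\qquad(J=2,3).$$
Since $\varepsilon_2/\varepsilon_3\to0$, the result follows. $\square$

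## References

Aggarwal, A., Schieber, B. and Tokuyama, T. (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12, 263–280.

Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

Böhning, D. and Schön, D. (2005). Nonparametric maximum likelihood estimation of population size based on the counting distribution. *J. R. Stat. Soc. C* 54, 721–737.

Chao, A. (1984). Nonparametric estimation of the number of classes in a population. *Scand. J. Statist.* 11, 265–270.

Daley, T. and Smith, A. D. (2016). Better lower bounds for missing species: improved non-parametric moment-based estimation for large experiments. arXiv:1605.03294.

Granot, F. and Veinott, A. F. (1985). Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10, 471–497.

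Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.* 30, 521–548.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Koladjo, F., Ohannessian, M. I. and Gassiat, E. (2017). A truncation model for estimating species richness. arXiv:1705.07509.

Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* 21, 139–147.

Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. *Ann. Statist.* 35, 917–930.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 104–127. University of North Carolina Press.

Shaked, M. (1980). On mixtures from exponential families. *J. R. Stat. Soc. B* 42, 192–198.

van der Heijden, P. G. M., Bustami, R., Cruyff, M. J. L. F., Engbersen, G. and van Houwelingen, H. C. (2003). Point and interval estimation of the population size using the truncated Poisson regression model. *Statistical Modelling* 3, 305–322.
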